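# Condensation and Lock-in in Continuous Upper Confidence Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Upper Confidence Trees with progressive widening sample $n^\alpha$ actions in $n$ visits of a node, and polynomial exploration uses a bonus growing with $n^e$. Auger, Couëtoux and Teytaud proved consistency for one choice of these exponents. We ask how the simulations are shared among the sampled actions. We first compute the limit of the value estimate for all exponents and every finite horizon. Consistency holds exactly when $\alpha+e<1$ in every layer. On the line $\alpha+e=1$, the visits undergo a Bose–Einstein condensation. We then exhibit three regimes for the visit counts of a consistent search. In the first, the frequencies remain random and converge to the Poisson–Dirichlet law of parameter $\alpha$. For $\alpha=1/2$, the most simulated action is then the best sampled one with limiting probability $0.7578\ldots$ In the second, all frequencies vanish. In the third, the bias of the subtrees locks the search onto one action for longer and longer periods.

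**Keywords:** Upper Confidence Trees, Progressive Widening, Poisson–Dirichlet Distribution, Condensation

## 1 State of the Art and Outline

Progressive widening [6] and double progressive widening [5] extend Upper Confidence Trees [13] to infinite action and state spaces. Auger, Couëtoux and Teytaud [2] combined them with polynomial exploration. They proved that the resulting algorithm, PUCT, is consistent for a specific table of coefficients. Later analyses give convergence rates with finitely many actions [17] or with a hierarchical partition of the action space [14, 7].

These results control values, whereas the decision is usually read from the visit counts. Three recommendation rules are listed in [2] and left unranked. To compare them one needs to know where the simulations go, which is the subject of this paper.

For a fixed set of actions, much is known. Grill et al. [9] show that, given the action values, the visit frequencies track a regularized policy. Kalvit and Zeevi [11], and Han, Khamaru and Zhang [10], show that the counts of UCB are asymptotically deterministic and solve an equation expressing that all scores are equal. The density in (2) below is the continuous form of the formulas of [9, 10].

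Progressive widening adds two effects. Better actions keep arriving, while past visits cannot be reallocated. Also, a young action is evaluated by a small subtree, which tends to underestimate it. The first effect produces random limits. The second, whose danger for UCT was shown in [4], produces lock-in. The condensation mechanism is that of Kingman's selection model [12] and of networks with fitness [3]. In the branching models of [8], no single family carries a positive share of the condensate, whereas here single actions do. We know of no earlier limit law for visit counts under progressive widening.

Sections 2 and 3 describe the setting and the algorithm, and Section 4 states the results. Section 5 finds the limit values, by an induction over layers as in [2]. Sections 6 and 7 treat the visit counts. Section 8 gives examples, and Section 9 lists the cases left open.

## 2 Specification of the Setting

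We use the model of [2]. Decision nodes $z$ alternate with random nodes $w=(z,a)$. After $d_{\max}$ decisions, a leaf gives a reward in $[0,1]$. Actions come from a sampler $\pi(\cdot|z)$ and next states from a simulator $P(\cdot|w)$. These kernels are measurable and all calls use independent randomness. Each call creates a new node, even if its outcome has occurred before. The optimal Bellman value is $V^*$.

**Definition 1 (after [2]).** *A property is exponentially sure (e.s.) in $n$ if it fails with probability at most $C\exp(-n^c)$ for some constants $C,c>0$.*

An intersection of polynomially many such properties, with common constants, is again e.s. By the Borel–Cantelli lemma, an e.s. property almost surely holds for all large $n$.

## 3 Specification of the Algorithm and of its Limit Values

Each layer of decision nodes has its own coefficients $\alpha,e\in(0,1)$ and $\kappa,s>0$. Put
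$$k(t)=\lfloor t^\alpha\rfloor,\qquad f(t)=\kappa t^e .$$
Each layer of random nodes has a coefficient $\beta\in(0,1)$, except the last, where $\beta=1$. An episode is a visit of the root.

```
The t-th visit of a node
  leaf:           return its reward
  decision node:  if floor(t^α) > floor((t-1)^α), sample a new child and visit it
                  otherwise visit the child with the highest score (1)
  random node:    if floor(t^β) > floor((t-1)^β), sample a new child and visit it
                  otherwise visit the least visited child
  add the reward obtained to the average of the node, and return this reward
  (ties go to the oldest child)
```

Let $\hat V_n(v)$ be the average of node $v$ after $n$ visits. It is defined for all $n$ by running the algorithm from $v$. Fix a node and number its children in order of creation. Let $X_i(m)$ be the average of child $i$ after $m$ visits, and $N_i(t)$ the number of visits it has received after $t$ visits of its parent. Its *count* at time $t$ is $m=N_i(t-1)$, and its score is
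$$S_i(t)=X_i(m)+\left(\frac{f(t)}{m}\right)^{1/s}. \tag{1}$$
A time at which no child is created is a *selection time*, and the child visited then is *selected*.

PUCT is the case $s=2$, $\kappa=1$. The bonus $t^{1/4}/\sqrt m$ of [17] has $s=2$, $e=1/2$. The AlphaZero bonus, with constant prior and $m$ in place of $m+1$, has $s=1$, $e=1/2$. Combining either with $\alpha=1/2$, the widening exponent used in [16], gives exactly $\alpha+e=1$.

**Definition 2 (Limit visit law).** *Let $\mu$ be a probability measure on $[0,1]$ and $q^*$ the maximum of its support. Define a probability measure $\nu$ and a condensate mass $\omega$ as follows.*

- *If $\alpha+e<1$, then $\nu=\delta_{q^*}$, $\omega=1$, and we put $\lambda=q^*$.*
- *If $\alpha+e>1$, then $\nu=\mu$ and $\omega=0$.*
- *If $\alpha+e=1$, let $G(x)=\kappa\int(x-q)^{-s}\mu(dq)$ and $\lambda=\min\{x\ge q^*:G(x)\le1\}$. Then*
$$\nu(dq)=\frac{\kappa\,\mu(dq)}{(\lambda-q)^s}+\omega\,\delta_{q^*}(dq),\qquad \omega=(1-G(q^*))_+ . \tag{2}$$

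In the last case, either $\lambda=q^*$ or $G(\lambda)=1$, so $\nu$ has mass one. Also $\lambda\le1+\kappa^{1/s}$.

Define the *limit value* $U$ backwards. At a leaf it is the reward, and
$$U(w)=\int U(z')\,P(dz'|w),\qquad U(z)=\int q\,\nu_z(dq).$$
Here $\nu_z$ is obtained from the law $\mu_z$ of $U(z,a)$ under $a\sim\pi(\cdot|z)$, using the coefficients of the layer of $z$.

**Regularity hypothesis (R).** There are $\theta_0,p_0>0$ such that $\mu_z([q_z^*-x,q_z^*])\ge\theta_0x^{p_0}$ for all decision nodes $z$ and all $x\in(0,1]$.

This is the hypothesis of [2], with $U$ in place of $V^*$. It holds for all coefficients if, uniformly in $z$, the map $a\mapsto P(\cdot|z,a)$ is Lipschitz in total variation and the sampler gives mass at least $cx^{p_0}$ to every ball of radius $x\le1$. Indeed $U(z,\cdot)$ is then Lipschitz.

Write $Q_i$ for the limit value of child $i$. A subtree changes only when visited, so the pairs $(Q_i,X_i(\cdot))$ are i.i.d. The *visit law* of the parent is
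$$\nu_n=\frac1n\sum_iN_i(n)\,\delta_{Q_i}.$$

## 4 Main Results

We assume (R) throughout. Let $W_1$ denote the Wasserstein distance.

**Theorem 1.** *For every choice of coefficients there are $C,\gamma>0$ such that every node $v$ satisfies*
$$|\hat V_n(v)-U(v)|\le Cn^{-\gamma}\quad\text{e.s. in }n,$$
*and every decision node $z$ satisfies $W_1(\nu_n,\nu_z)\le Cn^{-\gamma}$ e.s. in $n$. All constants are uniform over nodes.*

**Corollary 1.** *The root average converges almost surely to $V^*$ on every problem satisfying the regularity hypothesis of [2] if and only if $\alpha+e<1$ in every decision layer.*

We turn to individual counts. In the rest of this section, all notation refers to the root. The *gap* of child $i$ is $\Delta_i=q^*-Q_i$. We use three hypotheses.

- **(T)** The law $\mu$ has no atom, and $\mathbb P(\Delta_1\le x)\sim\theta x^p$ as $x\to0$, for some $\theta,p>0$.
- **(A$_\gamma$)** $|X_1(m)-Q_1|\le Cm^{-\gamma}$ e.s. in $m$.
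- **(B$_\gamma$)** There is $b>0$ such that, for each $\varepsilon>0$, $|X_1(m)-Q_1+bm^{-\gamma}|\le\varepsilon m^{-\gamma}$ e.s. in $m$.

Theorem 1 gives (A$_\gamma$) for some $\gamma>0$ independent of the root coefficients. At horizon one, any $\gamma<1/2$ works. Hypothesis (B$_\gamma$) says that the main error is a negative bias. We verify it for a family of trees in Section 8.

Three exponents compete. An exponent is $+\infty$ when its denominator is not positive.

**Table 1.** The three scales $n^{-\rho}$

| Exponent | Meaning of the scale | Regime when smallest |
|---|---|---|
| $\rho_1=\dfrac{\alpha}{p}$ | spacing of the best sampled values | records |
| $\rho_2=\dfrac{1-\alpha-e}{s-p}$ | gaps whose exploration uses the whole budget | dust |
| $\rho_3=\dfrac{e\gamma}{1-s\gamma}$ | error not covered by the bonus | lock-in |

The *leader* $\ell(t)$ is the child with the largest $Q_i$ among $i\le k(t)$. Put $\ell_1=\ell(n)$, and let $\ell_{j+1}$ be the best child older than $\ell_j$. Let $Y_1,Y_2,\dots$ be independent, with $\mathbb P(Y_j\le y)=y^\alpha$ on $[0,1]$, and set
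$$P_j=Y_1\cdots Y_{j-1}(1-Y_j).$$
The decreasing rearrangement of $(P_j)$ has the Poisson–Dirichlet law $\mathrm{PD}(\alpha)$ [1].

**Theorem 2.** *Assume (T) and (A$_\gamma$).*

*(i) **Records.** If $\omega>0$ and $\rho_1<\min(\rho_2,\rho_3)$, then $(N_{\ell_j}(n)/n)_{j\ge1}$ converges to $(\omega P_j)_{j\ge1}$, and the ranked frequencies of all children converge to $\omega\cdot\mathrm{PD}(\alpha)$. Both limits are in finite-dimensional distribution.*

*(ii) **Dust.** If $\omega=0$, or if $\alpha+e<1$ and $\rho_2<\min(\rho_1,\rho_3)$, then $\max_iN_i(n)/n\to0$ almost surely.*

*(iii) **Lock-in.** Suppose that $\alpha+e<1$, that (B$_\gamma$) holds, and that $\rho_3<\min(\rho_1,\rho_2)$. Almost surely there are times $T_j$ and children $B_j$ such that $T_{j+1}/T_j\to\infty$ and*
$$N_{B_j}(n)=n-T_j+o(n)\quad\text{uniformly for }T_j\le n\le T_{j+1}. \tag{3}$$
*If $\Delta^{(n)}$ is the gap of the most simulated child, then $\limsup_n n^{\rho_3}\Delta^{(n)}$ is almost surely a deterministic constant in $(0,\infty)$.*

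At any horizon and for any $e$, regime (i) holds once the root coefficient $\alpha$ is small enough. When $\alpha+e<1$, its limit depends on $\alpha$ alone. In regime (iii), the most simulated child converges with a strictly worse exponent than the leader, whose gap is almost surely $O(n^{-\rho})$ for every $\rho<\rho_1$.

**Corollary 2 (Recommendation rules).** *In regime (i) we have $\rho_1<\gamma$. The probability of recommending the leader tends to*

- *$1$ for the best average among children with at least $n^\xi$ visits, where $\rho_1/\gamma<\xi<1$;*
- *$\Lambda(\alpha)=\int_0^\infty\exp(-x-\alpha E_1(x))\,dx$ for the most simulated child, where $E_1(x)=\int_x^\infty y^{-1}\exp(-y)\,dy$;*
- *$\omega/(1+\alpha)$ for a child drawn according to the visit frequencies.*

*Moreover $1>\Lambda(\alpha)>\omega/(1+\alpha)$.*

The number $\Lambda(\alpha)$ is a generalized Golomb–Dickman constant, with known value $\Lambda(1/2)=0.7578\ldots$

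## 5 From the Children of a Node to its Value

Fix a node above the last random layer, and suppose that its children satisfy (A$_\gamma$). At a random node, write $\alpha$ for $\beta$, let $\mu$ be the law of $Q_1$, and put $\nu=\mu$. Constants below depend only on the coefficients and on the constants in (R) and (A$_\gamma$).

Let $m_0=n^{\min(e,1-\alpha)/2}$, omitting $e$ at a random node, and let $\varepsilon=n^{-\tau}$. Choose $\tau>0$ so small that, for large $n$ and all $t\in[\varepsilon n,n]$,
$$k(n)(m_0+1)\le\varepsilon n,\qquad k(t)\ge\varepsilon^{-3-p_0},\qquad Cm_0^{-\gamma}\le\varepsilon .$$
At a decision node we also require $f(t)/m_0\ge\varepsilon^{-s}$. With $\kappa_t=k(t)f(t)/t$, we further require $\kappa_t\le\varepsilon$ if $\alpha+e<1$, and $\kappa_t\ge\varepsilon^{-s}$ if $\alpha+e>1$. Each condition holds with a polynomial margin at $\tau=0$, so such a $\tau$ exists.

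The following events are e.s. in $n$.

- **(G1)** $|X_i(m)-Q_i|\le\varepsilon$ for all $i\le k(n)$ and $m_0\le m\le n$.
- **(G2)** For all $t\in[\varepsilon n,n]$, the empirical distribution function of $Q_1,\dots,Q_{k(t)}$ is uniformly within $\varepsilon$ of that of $\mu$.
- **(G3)** At a decision node, some $i\le k(\varepsilon n)$ has $Q_i\ge q^*-\varepsilon$.

They follow respectively from (A$_\gamma$), from the Dvoretzky–Kiefer–Wolfowitz bound $2\exp(-2k\varepsilon^2)$ on the failure probability for $k$ samples [15], and from (R). We work on their intersection. Since $n\hat V_n=\sum_iN_i(n)X_i(N_i(n))$, event (G1) gives
$$\Big|\hat V_n-\int q\,\nu_n(dq)\Big|\le2\varepsilon. \tag{4}$$

### 5.1 Nodes which Share their Visits Evenly

**Lemma 1.** *At a random node, or at a decision node with $\alpha+e>1$,*
$$\sum_{i\le k(n)}|N_i(n)-n/k(n)|=O(\varepsilon n),\qquad W_1(\nu_n,\mu)=O(\varepsilon).$$

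*Proof.* At a selection time $t\in[\varepsilon n,n]$, some child has count at most $t/k(t)\le(1+\varepsilon)n/k(n)$. At a random node this bounds the count $m$ of the selected child. At a decision node, comparing scores gives
$$(f(t)/m)^{1/s}\ge\kappa_t^{1/s}-1\ge(1-\varepsilon)\kappa_t^{1/s},$$
so $m\le(1-\varepsilon)^{-s}t/k(t)$. In both cases
$$N_i(n)\le N_i(\lfloor\varepsilon n\rfloor)+1+(1+O(\varepsilon))\,n/k(n).$$
Thus the positive parts of the numbers $N_i(n)-n/k(n)$ sum to $O(\varepsilon n)$. The numbers themselves sum to zero, which proves the first claim. The second follows from (G2). □

### 5.2 The Other Decision Nodes

Put $\eta=\varepsilon^{1/(s+3)}$ and $\zeta=\sqrt\eta$.

**Lemma 2.** *If $\alpha+e\le1$, then $W_1(\nu_n,\nu)=O(\zeta)$.*

*Proof.* Let $L(t)$ be the highest score at a selection time $t\in[\varepsilon n,n]$. A child with count below $m_0$ has score at least $1/\varepsilon$. So (G1) has two consequences.

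(a) If $L(t)\le x\le\lambda+1$, then every $i\le k(t)$ has $x+\varepsilon>Q_i$ and $N_i(t-1)\ge f(t)(x+\varepsilon-Q_i)^{-s}$.

(b) If $i$ is selected at $t$ and $L(t)\ge x>Q_i+\varepsilon$, then $N_i(t)\le m_0+1+f(t)(x-\varepsilon-Q_i)^{-s}$.

When $\alpha+e=1$, we have $\kappa_t=\kappa(1+O(\varepsilon))$, and (G2) gives
$$f(t)\sum_{i\le k(t)}\chi(Q_i)=t\kappa\int\chi\,d\mu+O(t\varepsilon\|\chi\|). \tag{5}$$
Here $\|\chi\|$ is the supremum norm plus the total variation on $[0,q^*]$. In this case we also have $-G'\ge c>0$ on $(q^*,\lambda+1]$, and $|G'(x)|=O(\eta^{-s-1})$ for $x\ge q^*+\eta/2$.

**First step: $L(t)>\lambda-2\eta$ at all these times.** Suppose not. By (a) and (G3), $\lambda>q^*+2\eta-2\varepsilon$. This forces $\alpha+e=1$ and $G(\lambda)=1$. Summing (a) and applying (5),
$$t\ge f(t)\sum_{i\le k(t)}(\lambda-\eta-Q_i)^{-s}\ge t\big(1+c\eta-O(\varepsilon\eta^{-s})\big)>t,$$
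a contradiction.

**Second step: upper bound on the counts.** Call a value $q$, or a child with that value, *far* if $q\le\lambda-\zeta$. By the first step and (b), a far child satisfies
$$N_i(n)\le N_i(\lfloor\varepsilon n\rfloor)+m_0+1+(1+O(\zeta))f(n)(\lambda-Q_i)^{-s}. \tag{6}$$
If $\alpha+e<1$, the far children therefore receive $O(\varepsilon\zeta^{-s}n)=O(\zeta n)$ visits in total, and the lemma follows. Assume from now on that $\alpha+e=1$.

**Third step: lower bound on the counts.** Let $t_0$ be the last selection time in $[\varepsilon n,n]$ with $L(t_0)\le\lambda+\eta$. Set
$$N_i^+=m_0+1+f(n)(\lambda+\eta-\varepsilon-Q_i)^{-s},\qquad N_i^-=\mathbf 1_{i\le k(t_0)}\,f(t_0)(\lambda+\eta+\varepsilon-Q_i)^{-s}.$$
If no such time exists, put $t_0=\lceil\varepsilon n\rceil$ and $N_i^-=0$.

By (a), $N_i(t_0)\ge N_i^-$. By (b), every child visited after $t_0$ has $N_i(n)\le N_i^+$. Since $N_i^-\le N_i^+$ for all $i$, (5) yields
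$$n-t_0\le\sum_{i\le k(n)}(N_i^+-N_i^-)\le(n-t_0)\,G(\lambda+\eta)+O(\varepsilon\eta^{-s-1}n).$$
As $G(\lambda+\eta)\le1-c\eta$, we get $n-t_0=O(\eta n)$. In particular the required selection time exists, and every far child $i\le k(t_0)$ satisfies
$$N_i(n)\ge(1-O(\zeta))f(t_0)(\lambda-Q_i)^{-s}. \tag{7}$$

**Fourth step: integration.** Let $\psi$ be 1-Lipschitz on $\mathbb R$. Subtracting a constant and splitting into positive and negative parts, we may assume $\psi(\lambda)=0$ and $\psi\ge0$. Values which are not far contribute at most $\zeta$ to both $\int\psi\,d\nu_n$ and $\int\psi\,d\nu$.

For far values, multiply (6) and (7) by $\psi(Q_i)$ and sum. Apply (5), at times $n$ and $t_0$, to $\chi(q)=\psi(q)(\lambda-q)^{-s}\mathbf 1_{q\le\lambda-\zeta}$, whose norm is $O(\zeta^{-s})$. After division by $n$, both bounds equal $\int_{q\le\lambda-\zeta}\psi\,d\nu+O(\zeta)$. □

### 5.3 Base Step and End of the Induction

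*Proof of Theorem 1.* In the last random layer, $\hat V_n$ is an average of i.i.d. rewards. Hoeffding's inequality gives the claim with any $\gamma<1/2$. Since $\varepsilon$ and $\zeta$ are negative powers of $n$, Lemmas 1 and 2 together with (4) carry the claim from each layer to the one above. □

*Proof of Corollary 1.* Suppose $\alpha+e<1$ in every layer. By backward induction, the hypothesis of [2] gives $U=V^*$ and (R), so Theorem 1 applies.

Suppose instead that $\alpha+e\ge1$ in some layer. Sample actions uniformly in $[0,1]$, and let the reward be the action taken in that layer. In all other layers $\mu_z$ is a point mass, so both regularity hypotheses hold. In the chosen layer $\nu_z\ne\delta_1$, so $U<1=V^*$ at the root. □

## 6 From Values to Visit Counts

We now work at the root, under (T) and (A$_\gamma$), with the convention $t^{-\infty}=0$.

**Lemma 3 (The bonus covers the error up to $t^{-\rho_3}$).** *There is a constant $C_1$ such that, almost surely for all large $t$,*
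$$|X_i(m)-Q_i|\le\tfrac12(f(t)/m)^{1/s}+C_1t^{-\rho_3}\qquad(i\le k(t),\ 1\le m\le t). \tag{8}$$
*If moreover $i$ is selected at $t$ and $Q_{\ell(t)}-Q_i>4C_1t^{-\rho_3}$, then*
$$N_i(t)\le2\cdot3^sf(t)\,(Q_{\ell(t)}-Q_i)^{-s}. \tag{9}$$

*Proof.* For $m\le t^{e/2}$ the bonus exceeds $2$, and (8) is trivial. For larger $m$, it is e.s. in $t$ that all errors are at most $Cm^{-\gamma}$. If $s\gamma\ge1$, this is at most half the bonus. If $s\gamma<1$, it exceeds half the bonus only when $m\ge cf(t)^{1/(1-s\gamma)}$, and it is then $O(t^{-\rho_3})$. This proves (8).

Comparing the scores of $i$ and $\ell(t)$ through (8) shows that the bonus of $i$ is at least $(Q_{\ell(t)}-Q_i)/3$. This gives (9). □

To sum (9) over children, define
$$H_n(u)=f(n)\sum_{i\le k(n)}\max(u,\Delta_i)^{-s}.$$
By (T), $\mathbb E\max(u,\Delta_1)^{-s}$ is $O(u^{p-s})$, $O(\log(1/u))$ or $O(1)$, according as $p<s$, $p=s$ or $p>s$. Hence, if $\alpha+e<1$ and $0<\rho<\rho_2$, there is $c_0>0$ such that
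$$\mathbb EH_n(n^{-\rho})=O(n^{1-c_0}). \tag{10}$$

### 6.1 The Condensate Follows the Leader

Let $R_i(n)$ be the number of times $t\le n$ at which $\ell(t)=i$.

**Lemma 4.** *In regime (i), $\max_i|N_i(n)-\omega R_i(n)|/n\to0$ in probability.*

*Proof.* Fix $\varepsilon\in(0,1)$ and put $u=n^{-\rho_1}$.

**First step: the leader is isolated.** For $K,K'\ge1$, let $\mathcal E_n$ be the event that

- some child $i\le k(\varepsilon n)$ has gap at most $Ku$;
- at most $K'$ children $i\le k(n)$ have gap at most $2Ku$;
- the gaps of these children differ pairwise by at least $u/K'$.

By (T), $k(n)\mathbb P(\Delta_1\le yu)\to\theta y^p$ locally uniformly in $y\ge0$. The first condition therefore fails with limiting probability $\exp(-\theta\varepsilon^\alpha K^p)$. For fixed $K$, the expected number of children in the second condition is bounded. The upper limit of the expected number of pairs violating the third tends to $0$ as $K'\to\infty$. We can thus choose $K$, then $K'$, so that $\mathbb P(\mathcal E_n)\ge1-\varepsilon$ for large $n$.

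On $\mathcal E_n$, for $t\in[\varepsilon n,n]$, every existing child $i\ne\ell(t)$ satisfies
$$Q_{\ell(t)}-Q_i\ge\frac{\max(u,\Delta_i)}{2KK'}. \tag{11}$$

**Second step: other good children get few visits.** Since $\rho_1<\rho_3$, (9) applies. During $[\varepsilon n,n]$, child $i$ receives at most $C_2f(n)\max(u,\Delta_i)^{-s}$ visits while it is not the leader. The constant $C_2$ depends only on $K$, $K'$ and $s$.

Choose a fixed $\zeta>0$ such that $\omega'=\nu((q^*-\zeta,q^*])\le\omega+\varepsilon$, and such that the sum of these bounds over children with $\Delta_i<\zeta$ has expectation at most $\varepsilon^2n$ for large $n$. If $\alpha+e<1$, this is possible by (10). If $\alpha+e=1$, the expectation is at most $C_2\kappa n\,\mathbb E[\Delta_1^{-s};\Delta_1<\zeta]$, and $\mathbb E\Delta_1^{-s}<\infty$ because $\omega>0$.

With probability at least $1-\varepsilon$, this sum is at most $\varepsilon n$. For a child with $\Delta_i\ge\zeta$, the individual bound is $O(f(n))=o(n)$.

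**Third step: the leader gets the rest.** By Theorem 1, children with gap below $\zeta$ receive $\omega't+o(t)$ of the first $t$ visits. On $\mathcal E_n$ there are at most $K'$ leaders during $[\varepsilon n,n]$. Each has gap below $\zeta$ and leads during an interval. By the second step, its visits in that interval number $\omega$ times the length of the interval, up to $(2\varepsilon+o(1))n$.

Adding the visits received while not leading, and the period before $\varepsilon n$, gives $\max_i|N_i(n)-\omega R_i(n)|\le5\varepsilon n$ with probability at least $1-3\varepsilon$ for large $n$. □

*Proof of Theorem 2(i).* We use the classical description of records. The $Q_i$ are i.i.d. without atoms, so $\ell_1$ is uniform on $\{1,\dots,k(n)\}$. Given $\ell_1,\dots,\ell_j$, the index $\ell_{j+1}$ is uniform on $\{1,\dots,\ell_j-1\}$. For fixed $j$, this set is nonempty with probability tending to one.

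Child $i$ is created at time $\lceil i^{1/\alpha}\rceil$. So the creation times of $\ell_1,\ell_2,\dots$, divided by $n$, converge jointly to $Y_1,Y_1Y_2,\dots$ It follows that $(R_{\ell_j}(n)/n)_j$ converges to $(P_j)_j$. The sum of $R_i(n)/n$ over $i\notin\{\ell_1,\dots,\ell_J\}$ converges to $Y_1\cdots Y_J$, which tends to $0$ as $J\to\infty$. Lemma 4 now gives both claims. □

*Proof of Corollary 2.* Put $\sigma=(1-e)/s$. We first check that $\rho_1<\sigma$. For $p<s$, this is equivalent to $\rho_1<\rho_2$. For $p\ge s$, it follows from $\alpha\le1-e$, because $\alpha=1-e$ and $\omega>0$ together force $p>s$. Next, $\gamma<\sigma$ implies $\rho_3<\gamma$. Hence $\rho_1<\min(\sigma,\rho_3)\le\gamma$.

For the first rule, all eligible children have error $O(n^{-\xi\gamma})=o(n^{-\rho_1})$ e.s. The leader is eligible with probability tending to one, since $P_1>0$. By (11) it is then chosen on $\mathcal E_n$, and $\varepsilon$ is arbitrary.

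For the third rule, the limit is $\omega\,\mathbb EP_1=\omega/(1+\alpha)$.

For the second rule, the limit is $\mathbb P(P_1=\max_jP_j)$. We use two standard facts [1]. The sequence $(P_j)$ is a size-biased ordering of $\mathrm{PD}(\alpha)$, so this probability equals $\mathbb E\max_jP_j$. The law $\mathrm{PD}(\alpha)$ is that of the ranked points of a Poisson process of intensity $\alpha x^{-1}\exp(-x)\,dx$, divided by their sum. This sum has mean $\alpha$ and is independent of the normalized points. The largest point has density $\alpha x^{-1}\exp(-x-\alpha E_1(x))$, and hence mean $\alpha\Lambda(\alpha)$. So $\mathbb E\max_jP_j=\Lambda(\alpha)$, which lies strictly between $\mathbb EP_1$ and $1$. □

### 6.2 Dust

*Proof of Theorem 2(ii).* If $\omega=0$, then $\nu$ has no atom. Since $\nu_n\to\nu$ almost surely, the largest atom of $\nu_n$ tends to $0$.

In the other case $p<s$, and
$$\sigma=\frac{1-e}{s}=\frac{p\rho_1+(s-p)\rho_2}{s}\in(\rho_2,\rho_1).$$
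Choose $\rho$ with $\rho_2<\rho<\min(\sigma,\rho_3)$ and put $u=t^{-\rho}$. By Chernoff's bound, it is e.s. in $t$ that at least $\theta k(t)u^p/2$ children have gap at most $u$.

If the claim fails, then for some $\varepsilon>0$ and arbitrarily large $t$, a child with count at least $\varepsilon t$ is selected. By (8), its score is at most $q^*+O(t^{-\sigma}+t^{-\rho_3})\le q^*+u$. By (8) again, every child with gap at most $u$ has bonus at most $6u$, and so has count at least $f(t)(6u)^{-s}$. Summing these counts gives $t\ge ct^{\alpha+e+(s-p)\rho}$. The exponent exceeds $1$, a contradiction. □

## 7 From Bias to Lock-in

We prove Theorem 2(iii). Write $\rho=\rho_3$, and subtract $q^*$ from all scores. All statements hold almost surely, and all $o(\cdot)$ terms are uniform over children. Put
$$m_t=f(t)^{1/(1-s\gamma)},\qquad \delta_t=m_t^{-\gamma}=(f(t)/m_t)^{1/s}.$$
Thus $\delta_t$ is a constant times $t^{-\rho}$. By (B$_\gamma$), a child with count $xm_t\ge t^{e/2}$ has score
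$$S_i(t)=-\Delta_i+\delta_t\big(\varphi(x)+o(1)\,x^{-\gamma}\big),\qquad\varphi(x)=x^{-1/s}-bx^{-\gamma}. \tag{12}$$
The function $\varphi$ has a unique minimum $\varphi(x_0)=-h<0$ and tends to $0$ at infinity. A new child must cross this dip before it can gain many visits.

Since $\rho<\rho_1$, the leader has gap $o(\delta_t)$. Its score is given by (12), or is positive if its count is below $t^{e/2}$. Therefore
$$\text{a child selected at time $t$ has score at least }-(h+o(1))\delta_t. \tag{13}$$

### 7.1 Two Children Cannot Climb Together

For $x_1>x_0$, set
$$h_1=-\varphi(x_1),\qquad h_2=h(x_0/x_1)^{1/s},\qquad g=h_1-h_2 .$$
As $x_1\downarrow x_0$, the difference $h-h_1$ is of second order in $x_1-x_0$, while $h-h_2$ is of first order. So every $x_1$ close enough to $x_0$ satisfies
$$g>0,\qquad h_2+2^\rho g>h,\qquad4^\rho(h-h_1)<h_2. \tag{14}$$
Fix such an $x_1$. A child is *advanced* at time $t$ if its count is at least $x_1m_t$. By (9), each fixed child has count $O(f(t))=o(m_t)$, so it is advanced only finitely often.

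A child *enters* at $t$ if it is advanced at $t+1$ but not at $t$. It is then selected at $t$ with count $x_1m_t+O(1)$. By (12) and (13),
$$\Delta_i\le(h-h_1+o(1))\delta_t,\qquad S_i(t+1)\le-(h_1-o(1))\delta_t. \tag{15}$$

**Lemma 5.** *For all large $t$:*

*(a) at most one advanced child has score above $-h_2\delta_t$;*

*(b) two children which are advanced throughout $[t/4,t]$ are not both selected during $[t/2,t]$.*

*Proof.* From $\varphi'(x_0)=0$ we get $h=x_0^{-1/s}(1-s\gamma)/(s\gamma)$. Since $f(t)^{1/s}=m_t^{1/s-\gamma}$, it follows that
$$\frac{d}{dt}f(t)^{1/s}=-h\,(x_0m_t)^{1/s}\,\frac{d\delta_t}{dt}.$$
Consider a child which is not visited at $t$ and is advanced at $t+1$. By this identity, its bonus grows by at most $h_2(\delta_t-\delta_{t+1})$. So $Z_i(t)=S_i(t)+h_2\delta_t$ does not increase at that step.

Consequently, $\min(Z_A,Z_B)$ does not increase while two children $A,B$ both remain advanced. Indeed, if one of them is selected, the other attains the minimum and is not visited.

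Let $A,B$ be advanced at $t$, and let $v<t$ be the last time at which they were not both advanced. Each child is advanced only finitely often, so $v\to\infty$ with $t$, uniformly over pairs. One of the two enters at $v$, and (15) gives
$$\min(Z_A,Z_B)\le-(g-o(1))\delta_v\quad\text{throughout }[v+1,t].$$
This proves (a).

In case (b) we have $v<t/4$. At time $\lceil t/2\rceil$, one of the two children has $Z_i\le-(g-o(1))\delta_{t/4}$, and this bound persists until it is selected. At any time $t'\in[t/2,t]$, the bound implies $S_i(t')\le-(h_2+2^\rho g-o(1))\delta_{t'}$. By (13) and (14), this child is never selected in that interval. □

### 7.2 Takeovers are Rare

With $c_0$ from (10), put $M_t=t^{c_0/2}m_t$. Call a child *large* at $t$ if its count is at least $M_t$. By (12), for each fixed $K\ge1$,
$$\text{a child with count at least $M_{t/K}-1$ is advanced and has }S_i(t)=-\Delta_i+o(\delta_t). \tag{16}$$

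**Lemma 6.** *We have $M_n=o(n)$, and only $o(n)$ of the first $n$ visits go to children which are not large at the time of the visit.*

*Proof.* For large $n$, $\mathbb EH_n(\delta_n)\ge k(n)\mathbb P(\Delta_1\le\delta_n)\,m_n\ge m_n$. So (10) gives the first claim.

During $(n/2,n]$, any child receives at most $M_n+1=n^{c_0/2}f(n)\delta_n^{-s}+1$ visits while not large. By (9), a child whose gap exceeds a large constant times $\delta_n$ receives $O(f(n)\Delta_i^{-s})$ visits in this period. The total is therefore $O(n^{c_0/2}H_n(\delta_n))$. By (10), Markov's inequality and the Borel–Cantelli lemma, this is $o(n)$ along $n=2^j$. Summing over dyadic blocks ends the proof. □

A child is *promoted* at $t$ if it is large at $t+1$ but not at $t$. It is then selected at $t$ with count $M_t+O(1)$.

**Lemma 7.** *A child $B$ promoted at $t$ has $\Delta_B=o(\delta_t)$. Every other child which is large at $t$ has gap at least $(h-o(1))\delta_t$.*

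*Proof.* Suppose that $B$ is advanced throughout $[t/4,t]$. It has received only $o(t)$ visits. So, by Lemma 6, some large child $A\ne B$ is selected during $[t/2,t)$. By (16), $A$ stays advanced from then until $t$.

By Lemma 5(b), $A$ is not advanced throughout $[t/4,t]$, so it enters during this interval. Then (14), (15) and (16) give
$$S_B(t)\ge S_A(t)\ge-\big(4^\rho(h-h_1)+o(1)\big)\delta_t>-h_2\delta_t ,$$
which contradicts Lemma 5(a).

Hence $B$ enters during $[t/4,t]$, and $\Delta_B\le(4^\rho(h-h_1)+o(1))\delta_t$. In particular $S_B(t)>-h_2\delta_t$. By Lemma 5(a) and (16), every other large child has gap at least $(h_2-o(1))\delta_t$. The definitions of large and promoted do not involve $x_1$, so we may let $x_1\downarrow x_0$. □

*Proof of Theorem 2(iii).* Each child is large only finitely often. By Lemma 6, infinitely many different children are therefore promoted. Let $T_1<T_2<\cdots$ be the promotion times at which the promoted child differs from the previously promoted one. Let $B_j$ be the child promoted at $T_j$.

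Suppose that $T_{j+1}\le KT_j$ for a fixed $K$ and infinitely many $j$. By Lemma 7 and (16), both $B_j$ and $B_{j+1}$ are then advanced at $T_{j+1}$, with scores $o(\delta_{T_{j+1}})$. This contradicts Lemma 5(a). So $T_{j+1}/T_j\to\infty$.

Fix $\varepsilon>0$. A child other than $B_j$ which is large at a time $t\in[(1+\varepsilon)T_j,T_{j+1}]$ was already large at $T_j$. By Lemma 7 and (16), its score is at most $-(h(1+\varepsilon)^\rho-o(1))\delta_t$. By (13) it is not selected. Lemma 6 now gives the lower bound in (3), since $\varepsilon$ is arbitrary. The upper bound holds because $N_{B_j}(T_j)=o(T_j)$.

By (3), $B_j$ is large at $T_{j+1}$, and it is selected while large at a time $(1-o(1))T_{j+1}$. Lemma 7, (13) and (16) then give
$$\Delta_{B_j}=(h+o(1))\,\delta_{T_{j+1}}.$$
For $n\in[T_j,T_{j+1}]$, child $B_{j-1}$ has $T_j+o(n)$ visits and child $B_j$ has $n-T_j+o(n)$. The most simulated child is thus one of the two, and it changes from the first to the second at $n=(2+o(1))T_j$. Therefore $\limsup_n\Delta^{(n)}/\delta_n=2^\rho h$. □

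## 8 Worked Examples

**The critical line.** Take horizon one, $s=2$ and $\alpha=e=1/2$. If $\mu$ is uniform on $[0,1]$ and $\kappa=1$, the equation $G(\lambda)=1$ reads $\lambda(\lambda-1)=1$. The root average converges to $\lambda-2\log\lambda\approx0.656$, where $\lambda$ is the golden ratio, although $V^*=1$.

If instead $\mathbb P(\Delta_1\le x)=x^3$, then $\omega=(1-3\kappa)_+$. For $\kappa\ge1/3$ all frequencies vanish. For $\kappa<1/3$ the ranked frequencies converge to $(1-3\kappa)\,\mathrm{PD}(1/2)$.

In general, a condensate appears for small $\kappa$ exactly when $p>s$. A unique nondegenerate maximum in action dimension $D$, sampled with a positive continuous density, has $p=D/2$. The condition is then $D\ge5$ for $s=2$, and $D\ge3$ for $s=1$.

**One problem with all three regimes.** Take horizon two and deterministic transitions. The first action $a$ is sampled uniformly in $[0,1]$, the second action $y$ uniformly in $\{0,1\}$, and the reward is $(a+y)/2$. Use $s=2$ and $\kappa=1$ in both layers. Let the second decision layer have exponents $\alpha',e'$ with $r=\alpha'+e'<1$. Then (R) holds, and (T) holds with $p=1$.

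**Lemma 8.** *This problem satisfies (B$_\gamma$) with $b=1$ and $\gamma=(1-\beta)(1-r)$.*

*Proof.* At a second-layer node, call a child *bad* if $y=0$. Let $J(N)$ be the number of visits to bad children among the first $N$. Fix a small $\varepsilon>0$. It is e.s. in $N$ that a child with $y=1$ exists by time $N^{r/2}$, and that the proportion of bad children is within $\varepsilon$ of $1/2$ throughout $[N/2,N]$.

Once a child with $y=1$ exists, a bad child is selected only if its bonus exceeds $1/2$. Thus
$$J(N)\le N^{r/2}+(\tfrac12+\varepsilon)N^{\alpha'}(4N^{e'}+1).$$
Conversely, only $O(N^r/\varepsilon^2)$ visits go to children with count at most $N^{e'}/\varepsilon^2$. So at some selection time $t\in[(1-\varepsilon)N,N]$, the selected child has bonus at most $\varepsilon$. Every bad child then has count at least $t^{e'}(1/2+\varepsilon)^{-2}$. Hence $J(N)=(2+O(\varepsilon))N^r$ e.s.

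A child of the root visited $m$ times has $k=\lfloor m^\beta\rfloor$ children, with deterministic visit numbers $N_i$. It satisfies $m(Q-X(m))=\frac12\sum_iJ_i(N_i)$. By concavity and Lemma 1,
$$\sum_i|N_i^r-(m/k)^r|\le k\Big(\frac1k\sum_i|N_i-m/k|\Big)^r=o\big(k(m/k)^r\big).$$
Terms with $N_i\le(m/k)^{r/2}$ are negligible on this scale. For all other terms, the estimate of $J_i$ is e.s. in $m$. So $Q-X(m)=(1+O(\varepsilon))(m/k)^{r-1}$ e.s. □

Choose $\beta=1/3$ and $\alpha'=e'=1/4$, so that $\gamma=1/3$. The root exponents become
$$\rho_1=\alpha,\qquad\rho_2=1-\alpha-e,\qquad\rho_3=e.$$
These are the barycentric coordinates of the triangle of consistent root coefficients. The smallest coordinate decides between records, dust and lock-in, and the three regions meet at $\alpha=e=1/3$.

## 9 Conclusion

The guarantee of [2] concerns one table of coefficients. We have identified the limit value for all coefficients and the exact region of consistency. Inside that region, searches with the same limit value can share their simulations in very different ways. In the record regime, the three recommendation rules are strictly ranked by their probability of returning the best sampled action. In the lock-in regime, the most simulated child converges with a worse exponent than the best sampled one.

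Some cases remain open. We have not treated ties for the smallest of $\rho_1,\rho_2,\rho_3$. When $\rho_3$ is smallest, our result needs $\alpha+e<1$ and the precise bias (B$_\gamma$), so it does not cover a bias constant which varies with the action. Finally, we have made no attempt to optimize the exponent in Theorem 1.
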